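# Unidentifiability of Hidden-State Dynamics under Arbitrary Feedback: An Exact Rank Condition and Optimal Controller Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which controllers prevent an eavesdropper from identifying the dynamics of a plant? Mao and He proposed low-rank controllers for noise-free linear plants and left nonlinear and noisy plants open. We answer the question for stochastic plants with $p$ hidden states, $l\ge2$ input values, $m\ge3$ output values and positive transition probabilities, where $p\ge10l^7$ and the eavesdropper knows $p$. The result holds for almost every such plant, simultaneously for all causal controllers, including those with unbounded memory and those designed from the plant. The dynamics are locally unidentifiable if and only if the controller has rank less than $lm$. Here the rank is the least cycle rank of an automaton that reads every input–output word occurring with positive frequency. Rank $r$ hides $(lm-r)p^2$ parameters, up to an error of $5l^3p$. Rank $lm$ hides none, and leaves only finitely many candidate dynamics globally. Every low-rank automaton has at most $2l-2$ states. Consequently, minimizing an average cost subject to unidentifiability reduces to finitely many ordinary control problems, and the minimum is attained.

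## I. Introduction

Many attacks on a control system need a model of the plant, and an eavesdropper can build one from the signals that pass between plant and controller. Mao and He [1] asked how to choose the controller so that this fails. They call the dynamics *unidentifiable* when the data are consistent with a plant that is not input–output equivalent to the true one. For noise-free linear plants they propose *low-rank controllers*, whose inputs stay in a proper subspace. They list nonlinear and noisy plants as open directions.

We study finite controlled hidden Markov models, which are both nonlinear and noisy. For generic plants of large order, we show that unidentifiability is equivalent to low rank. The rank that matters is a cycle rank, and it depends on how the controller uses its memory.

### A. Motivation

Three issues separate a test for identifiability from a solution of the design problem.

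First, the test in [1] compares two null spaces for a given input. A designer needs a description of all the controllers that pass it.

Second, the plant is fixed before the controller is chosen. The controller may have far more memory than the plant has states, or no finite description at all. It is therefore not enough to fix a controller and let the plant order grow. Matrices of a fixed size satisfy polynomial identities, and a sufficiently large controller might exploit them.

Third, identifiability is an exact property. An estimate of the number of hidden parameters cannot decide whether that number is zero, even if its error is bounded.

### B. Contribution

Our main results hold for almost every plant with positive transition probabilities, $l\ge2$, $m\ge3$ and $p\ge10l^7$. The threshold does not depend on the controller.

- We prove that the dynamics are locally unidentifiable if and only if the controller has rank less than $lm$. The number of hidden parameters is either zero or close to a positive multiple of $p^2$ (Theorem 2).
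- We describe globally all plants of order $p$ that the data do not refute. Each is obtained by a change of basis that depends on the state of an automaton with fewer than $4l^3$ states. At full rank they represent only finitely many dynamics (Theorem 3).
- We reduce optimal control under unidentifiability to a finite list of ordinary problems. The list depends only on $l$ and $m$ (Theorem 4).

The technical core is Theorem 1. It says that an automaton of any size admits no deformations beyond those of a quotient with fewer than $2l$ states.

### C. Organization

Section II reviews earlier work, and Section III formulates the problem. Section IV gives the condition for unidentifiability, and Section V treats controller design. Section VI contains examples, and Section VII concludes. The proofs are in the Appendix.

## II. Related Work

*1) System identifiability.* For linear plants, it is classical that simple feedback can destroy identifiability and that sufficiently complex feedback can restore it [2], [3]. Equivalence and generic realization of hidden Markov models without inputs are treated in [4], [5]. Recent work studies the complexity of deciding identifiability [6], learning from one trajectory under random exploration [7], and whether a given policy distinguishes non-Markovian decision processes [8]. We know of no published characterization of all the feedback laws that hide a generic hidden-state plant.

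*2) Controller design.* Yuan and Mo [9] introduced low-rank linear controllers as a defense against identification. Mao and He [1] formulated the constrained optimal control problem that we study, and approached its linear case by model reduction. Our plant class is different and does not contain theirs.

*3) Algebraic tools.* Our rank is the cycle rank of labelled graphs in the sense of Stallings [10]. Lemma 6 is a graph form of a theorem of Jaikin-Zapirain on subgroups of free groups [11]. We include a proof suited to our setting and do not claim that statement as new. We also use the blow-up theorem of Derksen and Makam [12], the linear Zariski topology of Bell and Smertnig [13], the Amitsur–Brešar–Šemrl argument for locally dependent operators [14], and Connelly's argument for generic global rigidity [15]. Applied directly, [11] and [12] require a matrix size that grows with the automaton, and they concern independent matrices acting on the two sides of the unknown. Lemma 5 and the proof of Theorem 1 overcome these two restrictions.

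## III. Preliminaries and Problem Formulation

### A. Basic Model

At time $t$ the plant has a hidden state $x(t)\in\{1,\dots,p\}$, receives an input $u(t)\in\{1,\dots,l\}$ and emits an output $y(t)\in\{1,\dots,m\}$. A *letter* is a pair $a=(u,y)$. The plant is the tuple $\theta=(M_a)$ of $p\times p$ matrices
$$M_{(u,y)}(i,j)=\Pr[\,y(t)=y,\ x(t+1)=j\mid x(t)=i,\ u(t)=u\,].$$
Let $\mathcal D_{\mathbb C}$ be the complex affine space of tuples with $\sum_yM_{(u,y)}\mathbf 1=\mathbf 1$ for all $u$. It has dimension $l(mp^2-p)$. Let $\mathcal D$ be the set of its real points with positive entries. The true plant is $\theta^*=(M_a)\in\mathcal D$, and $\theta'=(M'_a)$ denotes another plant. For a word $w=a_1\cdots a_k$, put $M_w=M_{a_1}\cdots M_{a_k}$.

For a left-infinite word $\omega$, the *belief* is the row vector
$$\pi_\theta(\omega)=\lim_w\frac{\alpha M_w}{\alpha M_w\mathbf 1},$$
where $w$ runs through the suffixes of $\omega$ and $\alpha$ is a probability vector. We use the standard forgetting property of positive filters [16], [17]. The limit is positive and independent of $\alpha$, and the convergence is uniform in $(\omega,\alpha)$. Moreover, $\pi_\theta(\omega)$ and its first derivative in $\theta$ are continuous in $(\omega,\theta)$.

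The *predictor* $g_\theta(\omega a)=\pi_\theta(\omega)M_a\mathbf 1$ is the probability assigned to the latest output. It satisfies
$$\pi_\theta(\omega)M_a=g_\theta(\omega a)\,\pi_\theta(\omega a).\tag{1}$$
We drop the subscript when $\theta=\theta^*$.

### B. Scenario and Definitions

A *controller* is any causal rule that chooses $u(t)$ from the earlier letters and from a random seed independent of the plant's randomness. It may be designed using $\theta^*$. The adversary knows $p$ and sees the whole trajectory $a_0a_1\cdots$. As in [1], it judges a model by how well the model explains the outputs. It draws no inference from how the controller was designed.

Let $\omega_t$ be $a_0\cdots a_t$, preceded by a fixed left-infinite word. The equivalent plants, and the plants that the data do not refute at a positive rate, form the sets
$$\Theta=\{\theta'\in\mathcal D:g_{\theta'}\equiv g\},\qquad
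\Theta_d=\Big\{\theta'\in\mathcal D:\frac1n\sum_{t<n}\big(g_{\theta'}(\omega_t)-g(\omega_t)\big)^2\to0\Big\}.$$

**Definition 1 (Dynamic unidentifiability).** The dynamics are *locally unidentifiable* if every neighborhood of $\theta^*$ meets $\Theta_d\setminus\Theta$.

This is the definition of [1], with agreement measured by prediction error. It asks little of the defender, which strengthens our necessity result. Theorem 4 shows that exact indistinguishability costs no more.

**Definition 2 (Automaton).** An *automaton* $\Gamma$ has a finite nonempty set $V$ of states. Each state $s$ allows a nonempty set of inputs. For each allowed input $u$ and **every** output $y$, there is one edge $s\to sa$ labelled $a=(u,y)$. The automaton *reads* the words that label its paths. If $e$ is the number of allowed pairs $(s,u)$, its *rank* is
$$r(\Gamma)=me-|V|+1.$$

For a connected graph this is the number of independent cycles. We do not require connectivity. The *free automaton* has one state and allows every input, so it has rank $lm$. Since $|V|\le e$,
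$$r(\Gamma)<lm\ \Longrightarrow\ |V|\le e\le l+\frac{l-2}{m-1}\le2l-2.\tag{2}$$

**Definition 3 (Rank of a controller).** The *working language* $\mathcal L$ is the set of words that occur in the trajectory with positive upper frequency. The *rank* $r$ of the controller along that trajectory is the least rank of an automaton that reads every word of $\mathcal L$. The controller is *low-rank* if $r<lm$.

**Definition 4 ($\Gamma$-similarity).** Let $G$ be the group of invertible complex matrices $T$ with $T\mathbf 1=\mathbf 1$. A plant $\theta'$ is *$\Gamma$-similar* to $\theta^*$ if there are $T_s\in G$ such that
$$M'_a=T_s^{-1}M_aT_{sa}\quad\text{on every edge of }\Gamma.\tag{3}$$

For the free automaton, this is ordinary similarity.

### C. Problem Formulation

We first characterize unidentifiability. Then, for any stage cost $q(u,y)$, we minimize
$$J=\liminf_{n\to\infty}\frac1n\sum_{t<n}q(a_t)$$
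subject to it.

**Assumption 1.** The plant $\theta^*\in\mathcal D$ is generic: it lies on no proper algebraic subset of $\mathcal D_{\mathbb C}$ defined over $\mathbb Q$.

**Assumption 2.** $l\ge2$, $m\ge3$ and $p\ge10l^7$.

Assumption 1 excludes a single set of measure zero, which does not depend on the controller. Lemmas 1–4 need only Assumption 1 and $l,m,p\ge2$.

## IV. System Unidentifiability

### A. From Data to Automata

Let $\Omega$ be the compact set of left-infinite words all of whose suffixes lie in $\mathcal L$.

**Lemma 1.** Under every controller, almost surely:

- (L1) $\mathcal L$ contains the subwords of its words, and each word extends within $\mathcal L$ on either side.
- (L2) If $w(u,y)\in\mathcal L$, then $w(u,y')\in\mathcal L$ for every $y'$.
- (L3) For every $w\in\mathcal L$ there is a word $w'$ with $ww'w\in\mathcal L$.

Moreover, $\Theta_d=\{\theta'\in\mathcal D:g_{\theta'}=g\text{ on }\Omega\}$.

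Property (L2) says that the controller cannot choose the output. Lemmas 3 and 4 apply to any nonempty language satisfying (L1)–(L3), with $\Theta_d$ given by the last formula.

**Lemma 2.** The plant $\theta^*$ has the following properties.

- (G1) Every $M_a$ is invertible.
- (G2) For any infinite word whose outputs are all $1$, the vectors $M_w\mathbf 1$, over its prefixes $w$, span $\mathbb R^p$.
- (G3) If $w_1$ and $w_2$ have different first letters, then $M_{w_1}$ and $M_{w_2}$ generate the full matrix algebra.

Let $\mathcal N$ be the space of real tangent vectors $\delta=(\delta_a)$ at $\theta^*$ such that $\partial_\delta g=0$ on $\Omega$. It is the counterpart of the null space of the Fisher information in [1].

A *deformation* of $\Gamma$ is a family of matrices $X_s$ with $X_s\mathbf 1=0$ such that, for some $(\delta_a)$,
$$\delta_a=M_aX_{sa}-X_sM_a\quad\text{on every edge.}\tag{4}$$
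This is the linearization of (3). Let $\mathcal N_\Gamma$ be the space of real tangent vectors $\delta$ that satisfy (4) for some deformation.

**Lemma 3 (Automata hide).** Suppose that $\Gamma$ reads $\mathcal L$.

(a) Every plant in $\mathcal D$ that is $\Gamma$-similar to $\theta^*$ lies in $\Theta_d$.

(b) The plants near $\theta^*$ that satisfy (3) with real $T_s$ near $I$ form a manifold with tangent space $\mathcal N_\Gamma$. Furthermore, $\mathcal N_\Gamma\subseteq\mathcal N$ and
$$\dim\mathcal N_\Gamma\ge p(p-1)+(lm-r(\Gamma))p^2-(l-1)p.\tag{5}$$

**Lemma 4 (Only automata hide).**

(a) Every $\delta\in\mathcal N$ satisfies (4), with pairwise distinct $X_s$, on some automaton that reads $\mathcal L$.

(b) Every $\theta'\in\Theta_d$ satisfies (3), with pairwise distinct $T_s$, on some automaton that reads $\mathcal L$.

(c) Near $\theta^*$, the set $\Theta$ is the similarity orbit of $\theta^*$, which has dimension $p(p-1)$.

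Appendices A–D prove these lemmas. They give no bound on the size or the rank of the automaton.

### B. Reduction of Automata

A *quotient* of $\Gamma$ merges states in such a way that merged states have merged successors under every letter that both allow. A class allows an input if one of its members does. A quotient reads every word that $\Gamma$ reads.

We also consider automata whose outputs are restricted to $\{1,\dots,m'\}$. Their rank is $m'e-|V|+1$.

**Theorem 1 (Reduction).** Let Assumptions 1 and 2 hold, and let $m'\in\{m-1,m\}$. Every automaton $\Gamma$ with outputs $\{1,\dots,m'\}$ has a quotient $\bar\Gamma$ such that:

1. every deformation of $\Gamma$ is constant on the classes of $\bar\Gamma$;
2. $\bar\Gamma$ has fewer than $2l$ states, and it is either free or of rank less than $lm'$.

The proof is in Appendix E.

### C. Unidentifiability of System Dynamics

The number of *hidden parameters* is $h=\dim\mathcal N-p(p-1)$.

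**Theorem 2 (Exact rank condition).** Let Assumptions 1 and 2 hold. Under every controller, almost surely,
$$\text{the dynamics are locally unidentifiable}\iff r<lm.$$
Near $\theta^*$, the set $\Theta_d$ is the manifold of Lemma 3(b) for one automaton of rank $r$ that reads $\mathcal L$. Its dimension is $\dim\Theta+h$. If $r=lm$, then $h=0$. In all cases,
$$|h-(lm-r)p^2|\le5l^3p.\tag{6}$$

Thus parameters are hidden in blocks of about $p^2$. No controller hides just a few of them. The proof is in Appendix F.

**Theorem 3 (Global description).** Let Assumptions 1 and 2 hold. Under every controller, the following hold almost surely.

1. A plant in $\mathcal D$ lies in $\Theta_d$ if and only if it is $\Gamma$-similar to $\theta^*$ for some automaton $\Gamma$ that reads $\mathcal L$ and has fewer than $4l^3$ states. The set $\Theta_d$ is semialgebraic, of dimension $p(p-1)+h$.
2. If $r=lm$, then $\Theta_d$ consists of finitely many classes of equivalent plants.
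3. Suppose that $r=lm$, and that no automaton with outputs $\{1,\dots,m-1\}$ and rank less than $l(m-1)$ reads all the words of $\mathcal L$ that avoid output $m$. Then $\Theta_d=\Theta$.

The proof is in Appendix G.

## V. Controller Design for Dynamic Unidentifiability

Fix a security level $j\in\{1,\dots,m(l-1)\}$ and consider the problem
$$P_j:\quad\text{minimize }J\quad\text{subject to }h>(j-\tfrac12)p^2.$$
By Theorem 2, the constraint is equivalent to $r\le lm-j$. Problem $P_1$ is exactly optimal control subject to unidentifiability.

A controller *obeys* $(\Gamma,s)$ if its trajectory almost surely labels a path from $s$. Optimizing over these controllers is an ordinary partially observed control problem. Its state is the pair formed by the plant state and the observed automaton state, and the latter determines the available inputs.

**Theorem 4 (Optimal design).** Let Assumptions 1 and 2 hold. There are a number $J^*$, an automaton $\Gamma$ of rank at most $lm-j$, and a state $s$ with the following properties.

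1. Under every controller, $J\ge J^*$ almost surely on the event $h>(j-\frac12)p^2$.
2. Some controller obeys $(\Gamma,s)$ and has average cost converging to $J^*$ almost surely.
3. Suppose that the initial distribution is positive. Under that controller, there is a manifold of plants, of dimension at least $\dim\Theta+jp^2-(l-1)p$, each of which gives exactly the same law of the entire data when started from a suitable distribution.

The proof is in Appendix H. The resulting design procedure has three steps.

1. List the automata of rank at most $lm-j$. By (2), the list is finite and independent of the plant and the cost.
2. For each automaton and starting state, solve the corresponding ordinary problem, which has at most $(2l-2)p$ states.
3. Use the best solution.

We do not claim that these ordinary problems can be solved efficiently.

## VI. Examples

*1) Delayed feedback.* Let Assumptions 1 and 2 hold with $l=m$, and let $u(t)=y(t-k)$. By (2), a low-rank automaton that reads $\mathcal L$ allows each input at exactly one state.

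For $k=1$, take one state for each input. The rank is $l^2-l+1$, and about $(l-1)p^2$ parameters are hidden.

For $k\ge2$, every two-letter word lies in $\mathcal L$, which forces all inputs to share one state. The rank is full and nothing is hidden, although the controller is deterministic.

*2) A controller that hides through memory.* Let $l=4$ and $m=3$, and use the following five-state controller.

| State | Input | Next state for $y=1,2,3$ |
|---|---|---|
| 1 | 1 | 3, 4, 5 |
| 2 | 1 | 4, 5, 1 |
| 3 | 2 | 1, 2, 3 |
| 4 | 3 | 1, 2, 3 |
| 5 | 4 | 1, 2, 3 |

Its graph is strongly connected and has rank $11<12$. By (5), it hides at least $p^2-3p$ parameters of a generic plant, although it uses every input.

For $p=2,3$ it hides nothing. Indeed, (4) gives $\delta_a\mathbf 1=-X_sM_a\mathbf 1$, and the three vectors $M_{(u,y)}\mathbf 1$ span $\mathbb R^p$. So each input is allowed at only one state of the automaton in Lemma 4(a). The letters $(1,1)$, $(1,2)$ and $(1,3)$ are followed by the inputs $\{2,3\}$, $\{3,4\}$ and $\{4,1\}$, respectively. Hence that automaton has one state. Some lower bound on $p$ is therefore necessary in Theorem 2.

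## VII. Conclusion

For generic positive plants with at least three output values and sufficiently many hidden states, low rank is the only way for feedback to hide the dynamics locally. The rank determines approximately how many parameters are hidden, and optimal design reduces to finitely many ordinary problems.

Several questions remain open. Our proof does not cover binary outputs, and we do not expect the threshold $10l^7$ to be sharp. At full rank we prove finite ambiguity in general, but global uniqueness only under the additional condition in Theorem 3. Structured plant families of measure zero, and continuous state spaces, need separate arguments.

## Appendix

We repeatedly use semicontinuity: the nullity of a linear system with polynomial coefficients is no larger at a generic parameter than at any special one.

### A. Proof of Lemma 1

Property (L1) follows from subadditivity of upper frequency.

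Given the past and the current input, each output has probability at least some $\varepsilon>0$. By the strong law for bounded martingale differences, the number of occurrences of $w(u,y')$ before time $n$ is at least $\varepsilon$ times the number of occurrences of $w$ followed by input $u$, minus $o(n)$. There are countably many words, so (L2) holds almost surely.

Let $w$ have upper frequency $\eta>0$. Cut time into blocks of length $K>|w|/\eta$. The blocks that contain more than $|w|$ starting positions of $w$ have positive upper density. Each of them yields an occurrence of a word $ww'w$ of bounded length. One of these finitely many words lies in $\mathcal L$, which proves (L3).

Finally, $f=(g_{\theta'}-g)^2$ is continuous. If $f$ is positive at a point of $\Omega$, it is bounded away from zero on a cylinder of positive upper frequency. Conversely, suppose that $f=0$ on $\Omega$, and let $\varepsilon>0$. By compactness, there is $k$ such that $f<\varepsilon$ whenever the suffix of length $k$ lies in $\mathcal L$. All other suffixes of that length have frequency zero. ∎

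### B. Proof of Lemma 2

Each assertion is a Zariski open condition over $\mathbb Q$, so one example in $\mathcal D_{\mathbb C}$ suffices. For (G1), take $M_a=I/m$. For (G2), let all $M_{(u,1)}$ equal one diagonal matrix with distinct entries, and use the Vandermonde determinant.

For (G3), put $w=w_1w_2$ and $w'=w_2w_1$, and let $a_0$ be the first letter of $w$. Take positive diagonal matrices $D_a$ with $\sum_yD_{(u,y)}=I$. Set
$$M_{a_0}=D_{a_0}+\varepsilon(\mathbf 1\mathbf 1^\top-pI),\qquad M_a=D_a\quad(a\ne a_0).$$
As $\varepsilon\to0$, the matrix $M_w$ tends to $D_w$, and $(M_w-M_{w'})/\varepsilon$ tends to a matrix $C$.

For $i\ne j$, put $\lambda_a=D_a(i,i)/D_a(j,j)$. Then $C_{ij}$ equals $D_w(j,j)/D_{a_0}(j,j)$ times
$$\sum_{k:\,w_k=a_0}\lambda_{w_1}\cdots\lambda_{w_{k-1}}-\sum_{k:\,w'_k=a_0}\lambda_{w'_1}\cdots\lambda_{w'_{k-1}},$$
where, in this display only, $w_k$ denotes the $k$th letter of $w$. This polynomial has constant term $1$, and the possible vectors $\lambda$ contain an open set.

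For generic $D$, therefore, $D_w$ has distinct diagonal entries and $C$ has no zero off-diagonal entry. Such a pair generates the full matrix algebra. This property persists for small $\varepsilon\ne0$. ∎

### C. Proof of Lemma 3

(a) Let $\omega a\in\Omega$. For each suffix $w$ of $\omega$, choose a path that reads $wa$. Pass to a subsequence on which the path starts at a fixed state $s$, reaches a fixed state $s'$ after $w$, and $M_w/\|M_w\|$ converges.

By forgetting, the limit is $x\pi(\omega)$ for a nonzero column $x$. By (3),
$$M'_w/\|M_w\|\to T_s^{-1}x\,\pi(\omega)T_{s'}\ne0.$$
The rows of this limit are multiples of $\pi_{\theta'}(\omega)$. Both $\pi_{\theta'}(\omega)$ and $\pi(\omega)T_{s'}$ sum to one, so they are equal. Hence
$$g_{\theta'}(\omega a)=\pi(\omega)M_aT_{s'a}\mathbf 1=g(\omega a).$$

(b) Define $\Phi$ on $\mathcal D_{\mathbb C}\times G^V$ by
$$\Phi(\theta',T)=\big(T_sM'_aT_{sa}^{-1}\big)_{\text{edges}}.$$
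The solutions of (3) form the fiber of $\Phi$ through $(\theta^*,I)$.

Let $\mathcal Y$ be the Zariski closure of the image. Consider the largest open subset of $\mathcal Y$ that is smooth and over which $\Phi$ is a submersion. It is nonempty by generic smoothness, defined over $\mathbb Q$, and invariant under $G^V$. It therefore contains $\Phi(\theta^*,I)$. We conclude:

> **(S)** The fiber through $(\theta^*,I)$ is smooth and of pure dimension, and $d\Phi$ has the same image at all its points.

At $(\theta^*,I)$,
$$d\Phi(\delta,X)=(\delta_a+X_sM_a-M_aX_{sa})_{\text{edges}},\tag{7}$$
so the kernel is described by (4). For any word $w$ read from $s$, summing (4) along the path gives
$$(\partial_\delta M_w)\mathbf 1=-X_sM_w\mathbf 1.\tag{8}$$
By (G2), $\delta$ determines $X$. Thus the real fiber near $(\theta^*,I)$ projects to a manifold with tangent space $\mathcal N_\Gamma$. By (a), this manifold lies in $\Theta_d$, so $\mathcal N_\Gamma\subseteq\mathcal N$.

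The image of $\Phi$ lies in an affine space of dimension $e(mp^2-p)$, because each allowed pair satisfies a normalization constraint. Therefore
$$\dim\mathcal N_\Gamma\ge(l-e)(mp^2-p)+|V|\,p(p-1).$$
Since $e\ge|V|$, this implies (5). ∎

### D. Proof of Lemma 4

*Step 1: beliefs span on every cylinder.* For $w\in\mathcal L$, let $P(w)$ be the span of the beliefs $\pi(\omega)$ over all $\omega\in\Omega$ that end in $w$. It is nonzero by (L1). We claim that $P(w)=\mathbb R^p$.

Among the words of $\mathcal L$ that end in $w$, choose $w'$ with $\dim P(w')$ minimal. By (L1)–(L3), there are an input $u$ and words $w_1,w_2$ such that $w_i$ begins with $(u,i)$, ends in $w'$, and satisfies $w'w_i\in\mathcal L$.

Minimality gives $P(w'w_i)=P(w')$, while (1) gives $P(w'w_i)\subseteq P(w')M_{w_i}$. So $P(w')$ is invariant under both $M_{w_1}$ and $M_{w_2}$. The claim follows from (G3).

*Step 2: a joint filter.* In case (a), put
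$$z=(\pi,\partial_\delta\pi),\qquad \mathbf M_a=\begin{pmatrix}M_a&\delta_a\\0&M_a\end{pmatrix},\qquad \mathbf f=\begin{pmatrix}0\\\mathbf 1\end{pmatrix}.$$
In case (b), put
$$z=(\pi,\pi_{\theta'}),\qquad \mathbf M_a=\begin{pmatrix}M_a&0\\0&M'_a\end{pmatrix},\qquad \mathbf f=\begin{pmatrix}\mathbf 1\\-\mathbf 1\end{pmatrix}.$$
In both cases $z$ is continuous and $z\mathbf f=0$. Also, $z(\omega)\mathbf M_a=g(\omega a)z(\omega a)$ whenever $\omega a\in\Omega$.

Finite unions of linear subspaces satisfy the descending chain condition. So every set $B$ of vectors lies in a smallest such union, denoted $\operatorname{cl}B$. Its maximal subspaces are called its *components*.

Put $\Omega_w=\{\omega:\omega w\in\Omega\}$. By (L2), $\Omega_{(u,y)}$ does not depend on $y$. Define
$$\mathcal Z=\operatorname{cl}z(\Omega),\qquad \mathcal Z_u=\operatorname{cl}z(\Omega_{(u,1)}).$$
Then $\mathcal Z=\bigcup_u\mathcal Z_u$ and $\mathcal Z_u\mathbf M_{(u,y)}\subseteq\mathcal Z$.

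*Step 3: every subspace $S\subseteq\mathcal Z$ has dimension at most $p$.* Such a subspace lies in some $\mathcal Z_u$, so $S\mathbf M_{(u,1)}\subseteq\mathcal Z$. Iterating, we obtain an infinite word with all outputs $1$ whose prefixes satisfy $S\mathbf M_w\mathbf f=0$.

By (G2), $S$ contains no nonzero vector $(0,\eta)$ in case (a), and no nonzero vector $(\eta,0)$ in case (b). Hence $S$ injects into one of the two factors.

*Step 4: the automaton.* Let $S$ be a component of $\operatorname{cl}z(\Omega_w)$, where $w\in\mathcal L$. Some $\omega\in\Omega_w$ has $z(\omega)$ in $S$ and in no other component. By continuity, $z$ maps a neighborhood of $\omega$ in $\Omega_w$ into $S$.

By Step 1, (1) and (G1), the beliefs on that neighborhood span $\mathbb R^p$. Thus $S$ projects onto the first factor. By Step 3, it has dimension $p$ and is a component of $\mathcal Z$. It has the form $\{(\eta,\eta X_S)\}$ with $X_S\mathbf 1=0$ in case (a). It has the form $\{(\eta,\eta T_S)\}$ with $T_S\in G$ in case (b).

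Take the components of $\mathcal Z$ as states, and let $S$ allow $u$ when $S\subseteq\mathcal Z_u$. Its successor under $a=(u,y)$ is $S\mathbf M_a$. This subspace lies in $\mathcal Z$ and projects onto the first factor, so it is again a component. Comparing second coordinates gives (4) or (3).

If $S$ is a component of $\operatorname{cl}z(\Omega_w)$ and $w'(u,y)$ is a prefix of $w$, then $S\mathbf M_{w'}\subseteq\mathcal Z_u$. Hence $w$ is read from $S$. This proves (a) and (b).

*Step 5: equivalent plants.* Apply (a) to the language of all words. Every state then allows every input. By (8) and (G2), all the $X_s$ coincide, so the automaton is free.

We use the following observation, for any of our languages. If $\mathcal N=\mathcal N_\Gamma$, then $\Theta_d$ coincides near $\theta^*$ with the manifold of Lemma 3(b). To see this, choose finitely many functions $\theta'\mapsto g_{\theta'}(\omega)$, with $\omega\in\Omega$, whose differentials are independent and have common kernel $\mathcal N$. Their level set is a manifold of dimension $\dim\mathcal N$ that contains $\Theta_d$. It also contains the manifold of Lemma 3(b), which has the same dimension.

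For the free automaton, this proves (c). ∎

### E. Proof of Theorem 1

#### 1) Tools

Consider a pencil $A_0+\sum_ax_aA_a$ in noncommuting variables, where the $A_i$ are linear maps between finite-dimensional spaces over $\mathbb Q$ or $\mathbb C$, with common domain $U$. Let $\nu$ be its nullity over the free skew field. Matrices are called *generic* when their entries are algebraically independent. We use four published facts.

- **(T1)** $\nu=\max_{U_1\subseteq U}\big(\dim U_1-\dim\sum_iA_iU_1\big)$ [18]. In particular, substituting any $d\times d$ matrices for the variables gives nullity at least $\nu d$.
- **(T2)** If $d\ge\dim U$, generic $d\times d$ matrices give nullity exactly $\nu d$. This is [12, Theorem 1.8], applied to a largest invertible square submatrix.
- **(T3)** Let $F$ be the free group on the letters. The free skew field over $\mathbb Q$ embeds in the Malcev–Neumann division ring $\mathbb D=\mathbb Q((F))$ [19]. Its elements are the series with well-ordered support for a fixed bi-invariant order on $F$.
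- **(T4)** Generic $d\times d$ matrices generate a division algebra (Amitsur; see [20]).

A *module* is a vector space $\mathcal M$ with a right action of $F$. A *flex* is a family $X\in\mathcal M^V$ whose *defect* $X_{sa}-X_s\cdot a$ depends only on the label $a$.

Let $V_a$ be the set of states that allow $a$. The flexes form the kernel of a pencil
$$\mathbb Q^V\longrightarrow\bigoplus_{a:\,V_a\ne\emptyset}\mathbb Q^{V_a}/\text{constants}.$$
Here $A_0f$ has components $s\mapsto f(sa)$, and $A_af$ is $-f|_{V_a}$ in component $a$ and zero elsewhere. From now on, $\nu$ is the nullity of this pencil. If $l_0$ inputs are allowed somewhere, the number of unknowns minus the number of equations is
$$\chi(\Gamma)=|V|-m'(e-l_0)=m'l_0+1-r(\Gamma).\tag{9}$$

#### 2) A matrix size that works for every automaton

**Lemma 5.** Let $d\ge l^2$, and let the letters act on rows in $\mathbb C^d$ by generic matrices $N_a$. Then the flexes have dimension $\nu d$.

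*Proof.* For $y=1,2$, let $E_y\subseteq(\mathbb C^d)^V$ be the space that satisfies the flex equations for letters with output $y$. It depends only on the tuple $(N_{(u,y)})_u$.

An element of $E_y$ is determined by its at most $l$ defects. Indeed, suppose they vanish. From any state, edges with output $y$ lead to a cycle $w$. Since $I-N_w$ is invertible, $X$ vanishes on the cycle, and hence on the path to it. Thus $\dim E_y\le ld$.

Choose independent generic tuples $x,z_1,\dots,z_{l+1}$, and put
$$H_j=\sum_{i\le j}E_1(x)\cap E_2(z_i),\qquad H_0=0.$$
These spaces are obtained by kernels, intersections and sums from matrices over the division algebra in (T4). Their dimensions are therefore multiples of $d$. Since they increase inside $E_1(x)$, we have $H_{j+1}=H_j$ for some $j\le l$. Consequently,
$$E_1(x)\cap E_2(z)\subseteq H:=\sum_{i\le j}E_2(z_i),\qquad\dim H\le l^2d,$$
for $z=z_{j+1}$. This inclusion is a rank condition over $K=\mathbb Q(z_1,\dots,z_j)$. So it holds, with the same $H$, for every pair $(x,z)$ generic over $K$.

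Take the span of $E_1(x)\cap E_2(z)$ over all these pairs. Simultaneous conjugation by $GL_d(\mathbb Q)$ preserves genericity, so the span is invariant under that group. It therefore equals $U'\otimes\mathbb C^d$ for a subspace $U'\subseteq\mathbb C^V$ with $\dim U'\le l^2$.

Now choose $N$ generic over $K$ and over the coefficients of a basis of $U'$. All its flexes lie in $U'\otimes\mathbb C^d$. Apply (T2) to the pencil restricted to $U'$, whose nullity over the free skew field is at most $\nu$. The flexes have dimension at most $\nu d$, and (T1) gives the reverse inequality. ∎

#### 3) The quotient

**Lemma 6** (cf. [11]). There is a quotient $\bar\Gamma$ with $\chi(\bar\Gamma)=\nu$. We have $\nu\ge1$, and $\nu\ge2$ if $\bar\Gamma$ has more than one state.

*Proof.* Let $U\subseteq\mathbb Q^V$ be spanned by the coefficient functions of the flexes in $\mathbb D$, that is, by the maps that send $s$ to the coefficient of a fixed group element in $X_s$. The space $U$ contains the constants.

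Let $U_a$ be its restriction to $V_a$. By the flex equations, $s\mapsto f(sa)$ lies in $U_a$ for every $f\in U$. So the pencil restricts to a map from $U$ to $\bigoplus_aU_a/\text{constants}$, still with nullity $\nu$.

Apply (T1) to this restriction. A maximizing subspace $U_1$ supports a $\nu$-dimensional space of flexes in $\mathbb D$, and hence all of them. Thus $U_1=U$, which gives
$$\nu=\dim U-\sum_{a:\,V_a\ne\emptyset}(\dim U_a-1).\tag{10}$$
In particular, the restricted pencil is surjective over $\mathbb D$.

Fix $d\ge|V|$. Consider the rational modules $\mathcal W=\mathbb Q^d$ whose flexes have dimension $\nu d$. By (T2), they form a Zariski dense family. By (T1), their flexes lie in $U\otimes\mathcal W$. Let $U''\subseteq U$ be the span of the coordinate functions of these flexes. By (T2), the pencil restricted to $U''$ has nullity $\nu$. Hence $U''=U$.

We show that $U$ is closed under pointwise products. Let $X$ be a flex in $\mathbb D$ and $Y$ a flex in such a module $\mathcal W$, with defects $c_a$ and $c'_a$. With the diagonal action, $\mathbb D\otimes\mathcal W$ is isomorphic to $\mathbb D^d$ through Fell's absorption map
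$$\sum_\gamma\gamma\otimes w_\gamma\mapsto\sum_\gamma\gamma\otimes w_\gamma\gamma^{-1}.$$
The defect of $s\mapsto X_s\otimes Y_s$ is
$$X_sa\otimes c'_a+c_a\otimes Y_sa+c_a\otimes c'_a,$$
which lies in $U_a\otimes\mathbb D\otimes\mathcal W$. By surjectivity, subtracting an element of $U\otimes\mathbb D\otimes\mathcal W$ makes this family a flex. Every flex in $\mathbb D\otimes\mathcal W\cong\mathbb D^d$ also lies in $U\otimes\mathbb D\otimes\mathcal W$. So the family $X_s\otimes Y_s$ lies there too, which proves closure under products.

Thus $U$ consists of the functions that are constant on the classes of an equivalence relation $\sim$. Since $s\mapsto f(sa)$ lies in $U_a$, this relation defines a quotient $\bar\Gamma$. Equation (10) says that $\chi(\bar\Gamma)=\nu$.

Constant families are flexes. If there is more than one class, some flex in $\mathbb D$ is nonconstant, so $\nu\ge2$. ∎

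By (9), $r(\bar\Gamma)\le lm'$, with equality only for the free automaton. If $\bar e$ is its number of allowed pairs, then $(m'-1)\bar e<lm'$, so $\bar e<2l$. This proves assertion 2 of Theorem 1.

#### 4) Differences within classes

Let $Z$ be the rational span of the formal differences $s-s'$ with $s\sim s'$. Let $Z_u$ be spanned by those for which both states allow $u$, and put $Z'=\sum_uZ_u$. For $a=(u,y)$, define $\tau_a:Z_u\to Z$ by $\tau_a(s-s')=sa-s'a$.

A *relative flex* is a linear map $\varphi:Z\to\mathcal M$ such that
$$\varphi(\tau_a\zeta)=\varphi(\zeta)\cdot a\qquad(\zeta\in Z_u,\ a=(u,y)).$$

**Lemma 7.** Let $N$ be generic of size $d\ge l^2$. Let $N'$ be an independent generic tuple of any size, or a tuple of identity matrices. Let $\mathcal M$ be a space of rectangular matrices with action $X\cdot a=N_a'^{-1}XN_a$ or $X\cdot a=N_a^{-1}XN'_a$. Then the flexes have dimension $\nu\dim\mathcal M$, and every relative flex is zero.

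*Proof.* When $N'_a=I$, the module is a direct sum of generic modules of dimension $d$. By Lemma 5 and semicontinuity, the flexes have dimension at most $\nu\dim\mathcal M$.

The flexes of $\bar\Gamma$ are among them, and have dimension at least $\chi(\bar\Gamma)\dim\mathcal M=\nu\dim\mathcal M$. So every flex comes from $\bar\Gamma$, and the flex equations of $\bar\Gamma$ are independent.

Given a relative flex $\varphi$, choose $X$ with $X_s-X_{s'}=\varphi(s-s')$ for $s\sim s'$. Its defect depends only on the corresponding edge of $\bar\Gamma$. By independence of the equations, subtracting a family that is constant on classes turns $X$ into a flex. That flex is constant on classes, so $\varphi=0$. ∎

It follows that $Z'$ and the spaces $\tau_aZ_u$ together span $Z$. Otherwise every nonzero module would have a nonzero relative flex. Hence, in any module,
$$\text{a relative flex that vanishes on }Z'\text{ is zero.}\tag{11}$$

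#### 5) Proof of assertion 1

For $d\times d$ matrices $N_a$ and a column $b$, let $\mathcal E(N,b)$ be the space of matrix-valued linear maps $\varphi$ on $Z$ satisfying
$$N_a\varphi(\tau_a\zeta)=\varphi(\zeta)N_a\quad(\zeta\in Z_u),\tag{12}$$
together with $\varphi(Z')b=0$. Put $\kappa=4l^5$.

*Step 1: for $d\ge l^2$ and generic $(N,b)$, we have $\dim\mathcal E(N,b)<\kappa$.*

First let $d=l^2$. Extend $\varphi$ to a family $X$ that vanishes at one chosen state of each class. Its defects on the edges of $\bar\Gamma$ with outputs $1$ and $2$ comprise $2\bar e\,l^4<\kappa$ scalars. We show that they determine $\varphi$.

Suppose that they vanish. Following edges with output $y$ from $s$ to a cycle shows that $X_s$ commutes with a matrix $N_{w'}N_wN_{w'}^{-1}$, where $w$ is nonempty and both words use only output $y$. The two matrices obtained for $y=1,2$ generate the full matrix algebra. To check this, specialize all $N_{(u,1)}$ to one diagonal matrix with distinct positive entries, and all $N_{(u,2)}$ to one invertible positive matrix.

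Thus every $X_s$ is scalar. The condition $\varphi(Z')b=0$ and (11) then give $\varphi=0$.

To pass from $d$ to $d+1$, specialize to the matrices $N_a\oplus1$ and the vector $(b,1)$. The off-diagonal blocks of $\varphi$ vanish by Lemma 7. The corner entry vanishes on $Z'$, and hence on $Z$ by (11). The remaining block lies in $\mathcal E(N,b)$. So the generic dimension cannot increase.

*Step 2: for $d=p-1$ and generic $(N,b,b')$, no nonzero $\varphi\in\mathcal E(N,b)$ satisfies $\varphi(Z')b'=0$.*

Suppose otherwise, and work over $K=\mathbb Q(N,b)$. Fix a basis $(\zeta_i)$ of $Z'$. The evaluation map
$$\mathrm{ev}_{b'}:\varphi\mapsto(\varphi(\zeta_i)b')_i$$
on $\mathcal E(N,b)$ is then noninjective for every $b'\in K^d$. Choose $b'\in K^d$ at which its rank is maximal, and choose $\varphi\ne0$ in its kernel.

For every $x\in K^d$, the vector $\mathrm{ev}_x(\varphi)$ lies in the image of $\mathrm{ev}_{b'}$. Otherwise the rank at $b'+\varepsilon x$ would be larger for all but finitely many $\varepsilon$. By Step 1,
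$$\operatorname{rank}\varphi(\zeta)<\kappa\qquad(\zeta\in Z').\tag{13}$$

The entries of $\varphi$ are rational functions of $(N,b)$ over $\mathbb Q$. Clear denominators and substitute prescribed rational values, one variable at a time. Before substituting a value $\xi_0$ for a variable $\xi$, divide by the highest power of $\xi-\xi_0$ common to all entries. Conditions (12) and (13) are homogeneous polynomial equations in $\varphi$, so they persist. We obtain, for **every** rational tuple $N^0$, a nonzero rational $\varphi^0$ satisfying (12) and (13) at $N^0$.

We now construct a tuple for which this is impossible. Assumption 2 gives $d\ge\kappa(2l^2+1)+l^4$. Every integer at least $l^4$ is a nonnegative integer combination of $l^2$ and $l^2+1$. Hence
$$d=n_1l^2+n_2(l^2+1)\quad\text{for some }n_1,n_2\ge\kappa.$$
Choose number fields $k_1,k_2$ of degrees $n_1,n_2$. Identify $\mathbb Q^d$ with $k_1^{l^2}\oplus k_2^{l^2+1}$, and let the $N^0_a$ be $(k_1\times k_2)$-linear.

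Over $\mathbb C$ these matrices are block diagonal, with one block for each field embedding. As $N^0$ varies, the tuple of blocks ranges over a Zariski dense set. By Lemma 7, we can therefore choose $N^0$ with invertible blocks so that no ordered pair of distinct blocks admits a nonzero relative flex.

Each $\varphi^0(\zeta)$ is then block diagonal, so it commutes with $k_1\times k_2$. Its image is a module over that algebra. Its rank over $\mathbb Q$ is therefore zero or at least $\min(n_1,n_2)\ge\kappa$. By (13), $\varphi^0(Z')=0$, and (11) gives $\varphi^0=0$. This is a contradiction.

*Step 3: stochastic plants.* The differences of a deformation define a map $\varphi$ on $Z$ with
$$M_a\varphi(\tau_a\zeta)=\varphi(\zeta)M_a,\qquad\varphi(Z)\mathbf 1=0.$$
It suffices to find one point of $\mathcal D_{\mathbb C}$ at which this system has only the zero solution.

Use a basis whose last vector is $\mathbf 1$, and take
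$$M_a=\begin{pmatrix}N_a&b_a\\0&1/m\end{pmatrix},\qquad\varphi=\begin{pmatrix}Y&0\\\rho&0\end{pmatrix}.\tag{14}$$
Let $(N,b,b')$ be generic. Set $b_{(u,1)}=b$, $b_{(u,2)}=b'$ and $b_{(u,m)}=-b-b'$, and let the other $b_a$ be zero. Since $m\ge3$, this defines a point of $\mathcal D_{\mathbb C}$.

The lower-left block says that $\rho$ is a relative flex for the matrices $mN_a$. So $\rho=0$ by Lemma 7. The upper blocks then say that $Y$ satisfies (12) and that $Y(Z')b=Y(Z')b'=0$. By Step 2, $Y=0$. ∎

### F. Proof of Theorem 2

By Lemma 4(a) and Theorem 1, every $\delta\in\mathcal N$ belongs to $\mathcal N_\Gamma$ for an automaton that reads $\mathcal L$ and satisfies $\Gamma=\bar\Gamma$. There are finitely many such automata, and each has $\mathcal N_\Gamma\subseteq\mathcal N$. A real vector space is not a finite union of proper subspaces. Hence $\mathcal N=\mathcal N_\Gamma$ for one of them.

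By Step 5 of Appendix D, $\Theta_d$ coincides near $\theta^*$ with the corresponding manifold.

If $r=lm$, Theorem 1 shows that $\Gamma$ is free. Thus $\Theta_d=\Theta$ near $\theta^*$, and $h=0$. If $r<lm$, apply (5) to an automaton of rank $r$ that reads $\mathcal L$. This gives
$$h\ge(lm-r)p^2-(l-1)p>0,\tag{15}$$
which proves the equivalence.

For the upper bound, specialize to (14) with all $b_a=0$. Take $N$ block diagonal, with independent generic blocks of sizes $d_i\in[l^2,2l^2)$ summing to $d=p-1$.

By Lemma 7, the off-diagonal blocks and the last row of a deformation contribute at most $\nu(d^2+d)\le\nu p^2$ dimensions. The diagonal blocks contribute at most $|V|\sum_id_i^2\le4l^3p$. Inputs that are allowed nowhere contribute at most $(l-l_0)mp^2$ further dimensions to $\mathcal N_\Gamma$.

Since $\nu=ml_0+1-r(\Gamma)$, we obtain
$$h\le(lm-r(\Gamma))p^2+5l^3p.$$
Together with $r(\Gamma)\ge r$ and (15), this proves (6). Because $p>6l^3$, it also forces $r(\Gamma)=r$. ∎

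### G. Proof of Theorem 3

Let $\theta'\in\Theta_d$, and take $\Gamma$ and distinct $T_s$ from Lemma 4(b). Let $\Gamma^-$ be obtained by deleting the edges with output $m$. Write $[s]$ for the class of $s$ in the quotient of $\Gamma^-$ given by Theorem 1.

Fix $a=(u,m)$ and any matrix $C$ with $CM'_a\mathbf 1=0$. At $(\theta',T)$, perturb only $M'_a$, in the direction $CM'_a$. The image under $d\Phi$ is $T_sCT_s^{-1}M_a$ on edges labelled $a$, and zero elsewhere.

By (S), this image has the form (7) for some $(\delta,X)$. In particular, $X$ is a deformation of $\Gamma^-$, so $X_s$ depends only on $[s]$. Therefore $T_sCT_s^{-1}$, for $s\in V_a$, depends only on the pair $([s],[sa])$.

Suppose that $s$ and $s'$ have the same pair. Then $T_{s'}^{-1}T_s$ commutes with every matrix that annihilates $M'_a\mathbf 1$, so it is scalar. It fixes $\mathbf 1$, so it is the identity, and $s=s'$. Each input is thus allowed at fewer than $4l^2$ states, which gives $|V|<4l^3$.

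Together with Lemma 3(a), this proves the description in assertion 1. There are finitely many such automata, so $\Theta_d$ is semialgebraic. By (S), each corresponding fiber has dimension $\dim\mathcal N_\Gamma\le\dim\mathcal N$. Theorem 2 shows that this dimension is attained in $\Theta_d$ near $\theta^*$.

If $r=lm$, these fibers have dimension at most $p(p-1)=\dim G$. The group $G$ acts freely on each fiber by simultaneous similarity, so each has finitely many orbits. Positive plants in one orbit are equivalent, by the argument for Lemma 3(a). This proves assertion 2.

Under the hypothesis of assertion 3, the quotient of $\Gamma^-$ has one state. Each input is then allowed at no more than one state of $\Gamma$, so $e\le l$. Since $r(\Gamma)\ge lm$, the automaton $\Gamma$ is free. Hence $\theta'\in\Theta$. ∎

### H. Proof of Theorem 4

Let $\mathcal P_\Gamma$ be the set of stationary laws $\mu$ on two-sided words that have the following two properties. Almost surely, every finite subword is read by $\Gamma$. Also,
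$$\mu\big(y(0)=y\mid\omega,\ u(0)=u\big)=g(\omega(u,y)),\tag{16}$$
where $\omega$ is the past. Since $g$ is continuous, $\mathcal P_\Gamma$ is compact and convex.

By the martingale strong law and forgetting, almost surely every limit point of the empirical laws of a closed-loop trajectory satisfies (16). Every word of positive probability under such a limit belongs to $\mathcal L$. Applying this to a controller that obeys $\Gamma$ shows that $\mathcal P_\Gamma$ is nonempty. Define
$$J^*=\min_{r(\Gamma)\le lm-j}\ \min_{\mu\in\mathcal P_\Gamma}\int q(a_0)\,d\mu.$$
Along any trajectory, some limit point has mean cost $J$. If $h>(j-\frac12)p^2$, Theorem 2 places this limit point in one of the sets above. This proves assertion 1.

Choose a minimizing $\Gamma$ and an extreme minimizing $\mu$. Invariant events are measurable with respect to the past, up to null sets, so conditioning on them preserves (16). Extremality therefore implies that $\mu$ is ergodic.

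Let $\Sigma(\omega)$ be the set of endpoints of left-infinite paths labelled $\omega$. It is nonempty almost surely, and
$$\Sigma(\omega a)=\{sa:\ s\in\Sigma(\omega)\cap V_a\}.$$
Its size cannot increase with time, so by stationarity it is constant. Hence, almost surely, every state of $\Sigma(\omega)$ allows the next input.

Fix a $\mu$-typical past $\omega$ and a state $s\in\Sigma(\omega)$. Let the controller draw $u(t)$ from its conditional law under $\mu$, given $\omega a_0\cdots a_{t-1}$.

If the initial distribution is $\pi(\omega)$, then (16) shows that the closed-loop law is $\mu(\cdot\mid\omega)$. The controller obeys $(\Gamma,s)$, and its average cost tends to $J^*$ by the ergodic theorem. Since $\pi(\omega)$ is positive, every other initial distribution gives an absolutely continuous law. This proves assertion 2.

Finally, let the initial distribution $\alpha$ be positive, and take $\theta'$ from the manifold in Lemma 3(b). For $T_s$ near $I$, the vector $\alpha T_s$ is a probability distribution. By (3),
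$$\alpha T_sM'_w\mathbf 1=\alpha M_w\mathbf 1$$
for every word $w$ read from $s$. The two closed loops therefore have the same law, and (5) gives the dimension in assertion 3. ∎
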